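\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\X}{\mathbf X}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\F}{\mathbb F}
\newcommand{\G}{\mathbb G}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{On the Optimal Adversarial Robustness of Deterministic Subspace Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Lai and Cui computed how far an adversary with an energy budget can rotate the subspace learned by principal component analysis (PCA), and asked for a defense. We study the best defense among all deterministic maps from data matrices to $k$-dimensional subspaces. We first require the learner to be within an angle $\alpha$ of PCA only on data with a prescribed spectral gap. As the budget tends to zero, the optimal worst-case rotation is exactly $\min\{\pi/3,\pi-2\alpha\}$. We then require accuracy on all data, while leaving the learner free to resolve near-ties between singular values. For fixed $k$ and every positive budget, the optimal worst-case rotation tends to $\min\{\pi/2,\pi-2\alpha\}$ as both dimensions of the data grow. In this limit, giving up $45$ degrees of accuracy buys no robustness. In high dimension, nearly the same angle can be forced on all but an exponentially small fraction of the matrices with a given bounded, gapped spectrum, once the budget exceeds the one that breaks PCA by a margin set by the prescribed gap. The main tool is an intermediate value theorem for discontinuous maps.
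\end{abstract}

\section{Introduction}
Regression, anomaly detection and many other tasks begin by fitting a low-dimensional subspace to data. The usual method is principal component analysis (PCA), and there are variants that tolerate sparse outliers~\cite{candes}. When the data come from an untrusted source, one must also consider an adversary who reads the data and then changes every entry slightly.

Li, Lai and Cui~\cite{llc} studied this adversary for PCA. They measured the energy of an attack by its Frobenius norm, and its effect by the largest principal angle between the subspaces learned before and after. They found the optimal attack. In particular, any budget above $(\sigma_k-\sigma_{k+1})/\sqrt2$ rotates the $k$-dimensional PCA subspace by $\pi/2$, where the $\sigma_i$ are the singular values of the data. They closed by asking for a defense.

In this paper, we ask how much any deterministic defense can achieve. The defender may replace PCA by an arbitrary function of the data, with no restriction on continuity, symmetry or running time. The only requirement is accuracy, which is relaxed in two ways. The output may be off by an angle $\alpha$, and singular values that differ by less than a tolerance $\tau$ may be treated as tied. One might expect this freedom to make small attacks harmless, since PCA is unstable only near ties.

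We first require accuracy only when $\sigma_k-\sigma_{k+1}\ge\tau$. As the budget tends to zero, the optimal worst-case rotation is exactly $\min\{\pi/3,\pi-2\alpha\}$, whenever both dimensions of the data exceed $k$. For $\alpha=0$, an explicit defense lowers the damage from $90$ to $60$ degrees, and no defense does better. This defense, however, ignores the data when the gap is small.

We then require accuracy on all data. Our main result is that, for fixed $k$ and any positive budget, the optimal worst-case rotation tends to $\min\{\pi/2,\pi-2\alpha\}$ as both dimensions grow. In this limit, a learner that is accurate to $45$ degrees is as vulnerable as PCA, and beyond $45$ degrees it is optimal to shrink PCA toward a fixed subspace. For $k=1$, the result says that guaranteeing half of the optimal variance already forces rotations approaching $90$ degrees. The proof gives no rate of convergence, so we add explicit bounds for small $\alpha$ and for learners whose output lies in the span of the data.

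These results concern a worst-case data matrix, which may have no spectral gap. We therefore also consider randomly rotated data with a bounded spectrum and a gap of at least $\tau$. In high dimension, a budget slightly above $(\sigma_k-\sigma_{k+1}+\tau)/\sqrt2$ forces nearly the same angle with overwhelming probability. For small $\tau$, the critical budget found in~\cite{llc} is thus a limit on all learners that are accurate to $45$ degrees.

Several lines of work are related to ours. Attacks on PCA by an inserted sample are studied in~\cite{pimentel}, and estimation errors under perturbation of all samples in~\cite{awasthi,chao}. The closest work is that of Ellis~\cite{ellis}, who proved that broad classes of plane-fitting methods must have singularities, bounded the dimension of the singular set, and gave general results on severity. The existence of instabilities is due to him. Our contribution is the optimal angle and its dependence on accuracy. The $\pi/3$ result adapts the filling radius arguments of Gromov~\cite{gromov} and Katz~\cite{katz}. The main new tool is Lemma~\ref{lem:ivt}. A version of it in which the margin is assumed for all pairs of points follows from the work of Blondal et al.~\cite{blondal} on large-margin halfspaces. A small budget supplies a margin only along certain circles, and we use a different proof. It combines a circle symmetrization, as in topological approaches to Dvoretzky's theorem~\cite{bit}, with a spectral splitting familiar from regularity lemmas~\cite{szegedy}. The use of concentration of measure to attack typical inputs is standard~\cite{mdm}.

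Section~\ref{sec:form} sets up the defender's problem. Sections~\ref{sec:weak} and~\ref{sec:full} treat the two accuracy requirements. Section~\ref{sec:app} covers random data and explained variance, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Problem formulation}\label{sec:form}
The columns of $\X\in\mathbb R^{d\times n}$ are the data samples. Let $m=\min\{d,n\}$ and $1\le k<m$. We write $\sigma_1\ge\cdots\ge\sigma_d$ for the singular values of $\X$, padded with zeros, and $\mathbf u_1,\dots,\mathbf u_d$ for its left singular vectors. Let $\gap(\X)=\sigma_k-\sigma_{k+1}$. PCA returns $g_k(\X)=\spn\{\mathbf u_1,\dots,\mathbf u_k\}$, with ties broken by a fixed rule.

If $\mathbf A$ and $\mathbf B$ are orthonormal bases of $k$-dimensional subspaces $\F$ and $\F'$, the singular values of $\mathbf A^\top\mathbf B$ are the cosines of the principal angles $\theta_1\le\cdots\le\theta_k$. The Asimov distance $\theta(\F,\F')=\theta_k$ is a metric bounded by $\pi/2$.

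A \emph{learner} is any function $f$ from $\mathbb R^{d\times n}$ to the $k$-dimensional subspaces of $\mathbb R^d$. The adversary knows $f$ and $\X$. With budget $\eta$, it achieves
\begin{equation}
V_f(\X,\eta)=\sup_{\|\mathbf\Delta\|_{\rm F}\le\eta}\theta\big(f(\X),f(\X+\mathbf\Delta)\big).
\end{equation}
For $f=g_k$, this is the problem solved in~\cite{llc}. Its value is $\pi/2$ when $\eta>\gap(\X)/\sqrt2$. When $\eta<\gap(\X)/\sqrt2$, its value is the angle $\theta^*<\pi/4$ given, after rearranging their formula, by
\begin{equation}\label{eq:llc}
\cos^2 2\theta^*=\Big(1-\tfrac{2\eta^2}{(\sigma_k-\sigma_{k+1})^2}\Big)\Big(1-\tfrac{2\eta^2}{(\sigma_k+\sigma_{k+1})^2}\Big).
\end{equation}
We use~\eqref{eq:llc} only for comparison.

A constant learner cannot be attacked, so an accuracy requirement is needed. Throughout, $0\le\alpha<\pi/2$ and $0<\tau\le1/2$.

\begin{definition}
A $k$-dimensional subspace $\G$ is \emph{$\tau$-principal} for $\X$ if it contains every $\mathbf u_i$ with $\sigma_i\ge\sigma_{k+1}+\tau$ and is contained in $\spn\{\mathbf u_i:\sigma_i>\sigma_k-\tau\}$.

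A learner $f$ is \emph{$(\alpha,\tau)$-accurate} if, for every $\X$, some $\tau$-principal subspace $\G$ satisfies $\theta(f(\X),\G)\le\alpha$. It is \emph{weakly $(\alpha,\tau)$-accurate} if this holds whenever $\gap(\X)\ge\tau$.
\end{definition}

The PCA subspace is always $\tau$-principal, and it is the only such subspace when $\gap(\X)\ge\tau$. We normalize the clean data by $\|\X\|_2\le1$. The defender's problem is
\begin{align}\label{opt:def}
\inf_f:\quad & R_f(\eta)=\sup_{\|\X\|_2\le1}V_f(\X,\eta)\\
\text{s.t.}\quad & f\text{ is (weakly) $(\alpha,\tau)$-accurate.}\nonumber
\end{align}
PCA is feasible and has $R_f(\eta)=\pi/2$ for every $\eta>0$.

A second feasible learner is obtained by shrinkage. Fix a $k$-dimensional subspace $\mathbb W$. Given $\G$ and $\lambda\in[0,1]$, rotate each principal vector of $\G$ toward its partner in $\mathbb W$ through the fraction $\lambda$ of their angle. These rotations take place in mutually orthogonal planes. The resulting subspace $\G^{\lambda}$ satisfies
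\begin{equation}\label{eq:geo}
\theta(\G,\G^\lambda)\le\lambda\pi/2,\qquad\theta(\G^\lambda,\mathbb W)\le(1-\lambda)\pi/2.
\end{equation}
The \emph{shrinkage learner} returns $g_k(\X)^{2\alpha/\pi}$. It is $(\alpha,\tau)$-accurate, and all of its outputs are within $\pi/2-\alpha$ of $\mathbb W$. Hence, for every budget, it has
\begin{equation}\label{eq:shrink}
R_f(\eta)\le\min\{\pi/2,\pi-2\alpha\}.
\end{equation}

We will also use Wedin's $\sin\theta$ theorem~\cite{wedin} in the following form. If $\X$ and $\X'$ both have gap at least $t>0$, then
\begin{equation}\label{eq:wedin}
\sin\theta\big(g_k(\X),g_k(\X')\big)\le\|\X-\X'\|_{\rm F}/t.
\end{equation}
Its separation hypothesis holds because one of $\sigma_k(\X)-\sigma_{k+1}(\X')$ and $\sigma_k(\X')-\sigma_{k+1}(\X)$ is at least $t$.

\section{Optimal defense strategy under weak accuracy}\label{sec:weak}
We begin with the weakly accurate version of~\eqref{opt:def}. Its solution introduces the orientation argument that is used again in the general case.

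\begin{theorem}\label{thm:weak}
Every weakly $(\alpha,\tau)$-accurate learner satisfies
\[
R_f(\eta)\ge\min\{\pi/3,\pi-2\alpha\}\quad\text{for all }\eta>0.
\]
There is a weakly $(\alpha,\tau)$-accurate learner such that, for all $\eta\le\tau/4$,
\[
R_f(\eta)\le\min\{\pi/3,\pi-2\alpha\}+\arcsin(2\eta/\tau).
\]
\end{theorem}
\begin{proof}
The lower bound is proved in Appendix~\ref{app:weak}. For the upper bound there are two cases.

\noindent\textbf{Case 1}: When $\alpha\ge\pi/3$, the shrinkage learner suffices by~\eqref{eq:shrink}.

\noindent\textbf{Case 2}: When $\alpha<\pi/3$, let
\begin{equation}\label{eq:three}
f(\X)=\begin{cases}
g_k(\X),&\gap(\X)\ge\tau,\\
g_k(\X)^{1/3},&\tau/2\le\gap(\X)<\tau,\\
\mathbb W,&\gap(\X)<\tau/2.
\end{cases}
\end{equation}
This learner is weakly $(0,\tau)$-accurate. By Weyl's inequality, an attack changes the gap by at most $2\eta\le\tau/2$, so it cannot connect the first and third regimes. If one of the two matrices is in the third regime, the outputs are therefore within $\pi/3$ by~\eqref{eq:geo}. Otherwise each output is within $\pi/6$ of its PCA subspace, and the two PCA subspaces are within $\arcsin(2\eta/\tau)$ by~\eqref{eq:wedin}.
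\end{proof}

The lower bound comes from orientations. Let $\F,\F'$ be oriented subspaces with positively oriented orthonormal bases $\mathbf A,\mathbf B$, and define $\langle\F,\F'\rangle=\det(\mathbf A^\top\mathbf B)$. By the Cauchy--Binet formula, this is the inner product of two unit vectors, the Pl\"ucker vectors of $\F$ and $\F'$. Moreover,
\begin{equation}\label{eq:det}
|\langle\F,\F'\rangle|=\textstyle\prod_i\cos\theta_i\ge\cos^k\theta(\F,\F').
\end{equation}
Define the oriented distance $\vartheta(\F,\F')$ to be $\theta(\F,\F')$ if $\langle\F,\F'\rangle\ge0$, and $\pi-\theta(\F,\F')$ otherwise. We write $-\F$ for $\F$ with its orientation reversed, so that $\vartheta(\F,-\F)=\pi$.

\begin{lemma}\label{lem:or}
The function $\vartheta$ satisfies the triangle inequality. If $\theta(\F,\F')\le\beta<\pi/2$ and $\vartheta(\F,\F')<\pi-\beta$, then $\vartheta(\F,\F')\le\beta$ and $\langle\F,\F'\rangle>0$.
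\end{lemma}
\begin{proof}
See Appendix~\ref{app:weak}.
\end{proof}

For a unit vector $\x$ orthogonal to the coordinate vectors $\mathbf e_1,\dots,\mathbf e_{k-1}$, let $\G(\x)$ be the subspace with oriented basis $(\mathbf e_1,\dots,\mathbf e_{k-1},\x)$. Then $\G(-\x)=-\G(\x)$ and
\begin{equation}\label{eq:G}
\vartheta\big(\G(\x),\G(\y)\big)=\angle(\x,\y)\le\tfrac\pi2\|\x-\y\|.
\end{equation}
When the data travel once around a tie $\sigma_k=\sigma_{k+1}$, the PCA subspace returns with its orientation reversed. Appendix~\ref{app:weak} shows that a learner with small jumps cannot follow it.

\section{Optimal defense strategy without the gap restriction}\label{sec:full}
We now require accuracy on every data matrix. When $d=2$ and $k=1$, the learner~\eqref{eq:three} is still feasible, since every line is $\tau$-principal if the gap is below $\tau$. In high dimension the answer changes.

\subsection{The optimal value in high dimension}
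\begin{theorem}\label{thm:main}
For every $k$ and $\delta>0$ there is $m_0=m_0(k,\delta)$ with the following property. If $m\ge m_0$, then for all $\alpha$, $\tau$ and $\eta>0$, every $(\alpha,\tau)$-accurate learner satisfies
\[
R_f(\eta)\ge\min\{\pi/2,\pi-2\alpha\}-\delta.
\]
Consequently, by~\eqref{eq:shrink}, for fixed $k$ and $m\to\infty$ the optimal value of~\eqref{opt:def} over $(\alpha,\tau)$-accurate learners tends to
\[
\begin{cases}\pi/2,&\text{if }\alpha\le\pi/4,\\ \pi-2\alpha,&\text{if }\alpha>\pi/4.\end{cases}
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The idea is as follows. At a tie there is a circle of principal subspaces, along which $\langle\G(\x),\G(\y)\rangle$ goes from $1$ to $-1$. If the outputs of the learner followed this circle continuously, their inner product would pass through zero, and two of them would be at distance $\pi/2$. A discontinuous learner can jump over zero, for instance by using only three lines at $60$ degrees. We show that it cannot do so on a large family of circles at once.

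Let $S^{2N+1}$ be the unit sphere of $\mathbb C^{N+1}$. The \emph{circle of $\x$} is the set $\{\zeta\x:|\zeta|=1\}$. We call $(\x,\y)$ an \emph{$\epsilon$-pair} if $\y$ is within distance $\epsilon$ of the circle of $\x$.

\begin{lemma}\label{lem:ivt}
For all $c,\gamma\in(0,1)$ there is an integer $N\ge1$ with the following property. Let $\epsilon>0$, and let $\mathcal S=-\mathcal S$ be a subset of $S^{2N+1}$ that meets the circle of every point. Let $a,b$ be any maps from $\mathcal S$ to the unit sphere of a Euclidean space, with $a(-\y)=-a(\y)$. Then the following cannot both hold:
\begin{itemize}
\item[(i)] $|\langle a(\y),b(\x)\rangle|\ge c$ for every $\epsilon$-pair in $\mathcal S$;
\item[(ii)] $\langle a(\y),b(\x)\rangle>0$ for every $\epsilon$-pair in $\mathcal S$ with $\|\x-\y\|\le\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:ivt}.
\end{proof}

The integer $N$ does not depend on $\epsilon$. This is why $m_0$ in Theorem~\ref{thm:main} does not depend on the budget.

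\subsection{Explicit bounds in finite dimension}
The proof of Lemma~\ref{lem:ivt} uses compactness and gives no value for $m_0$. For small $\alpha$, the following bound is already close to $\pi/2$ in moderate dimension.

\begin{proposition}\label{prop:rate}
Let $N=\lfloor(m-k-1)/2\rfloor$. For every $\eta>0$, every $(\alpha,\tau)$-accurate learner satisfies
\[
R_f(\eta)\ge\frac{N\pi}{2N+1}-2\alpha.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For $\alpha=0$ and $m\ge k+101$, the bound exceeds $89$ degrees.

The Asimov distance records only one lost direction. If the learner stays in the column span of the data and $k^2$ is small compared with $m$, the adversary can remove all $k$ directions at once.

\begin{theorem}\label{thm:span}
Suppose that $f(\X)\subseteq\spn(\X)$ whenever $\|\X\|_2\le1$ and $\sigma_k(\X)\ge1/2$. For every $\eta>0$ there are matrices $\X,\X'$ of spectral norm at most one, with $\|\X-\X'\|_{\rm F}\le\eta$, such that the principal angles between $f(\X)$ and $f(\X')$ satisfy
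\[
\sum_{i=1}^k\cos^2\theta_i\le\frac{2k^2}{m-k+1}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:span}.
\end{proof}

For two independent uniformly random subspaces of $\mathbb R^m$, the same sum has mean $k^2/m$. The hypothesis of Theorem~\ref{thm:span} holds for every $(0,\tau)$-accurate learner. It also holds for any method, accurate or not, whose output is spanned by linear combinations of the samples.

\section{Random data and applications}\label{sec:app}
\subsection{Data with a given spectrum}
We now fix the singular values of the clean data and draw the singular vectors at random.

\begin{theorem}\label{thm:typ}
For every $k$, $\tau$ and $\delta>0$ there are $c_1>0$ and $m_1$ such that the following holds when $m\ge m_1$. Let $\mathbf\Sigma\in\mathbb R^{d\times n}$ be diagonal, with entries $1\ge\sigma_1\ge\cdots\ge\sigma_m\ge0$ and $g=\sigma_k-\sigma_{k+1}\ge\tau$. Let $\X=\mathbf U\mathbf\Sigma\mathbf V^\top$, where $\mathbf U,\mathbf V$ are independent Haar orthogonal matrices. Suppose that either
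\begin{itemize}
\item[(a)] $\eta\ge g\sin(\pi/L)/\sqrt2+\delta$ and $\phi=\pi/(2L)$ for an integer $L\ge3$, or
\item[(b)] $\eta\ge(g+\tau)/\sqrt2+\delta$ and $\phi=\pi/2$.
\end{itemize}
Then each weakly $(\alpha,\tau)$-accurate learner satisfies
\[
V_f(\X,\eta)\ge\min\{\phi,\pi-2\alpha\}-\delta
\]
outside an event of probability at most $e^{-c_1m}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:typ}.
\end{proof}

In case (b), the angle is optimal by~\eqref{eq:shrink}. When $\alpha<3\pi/8$, the budget is optimal up to the term $\tau/\sqrt2+\delta$, since below $g/\sqrt2$ PCA rotates by less than $\pi/4$. In case (a), formula~\eqref{eq:llc} at $\eta=g\sin(\pi/L)/\sqrt2$ gives $\theta^*\to\pi/(2L)$ as $\sigma_{k+1}/\sigma_k\to1$. At these budgets and for a small relative gap, the better of PCA and shrinkage is therefore nearly optimal.

By conditioning on the singular values, Theorem~\ref{thm:typ} applies to any data distribution that is invariant under left and right orthogonal transformations, on the event that $\sigma_1\le1$ and $g\ge\tau$. One example is the suitably scaled Gaussian spiked covariance model with uniformly random spike directions.

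\subsection{Explained variance}
For one principal component, accuracy is commonly measured by the variance explained.

\begin{corollary}
Let $k=1$, $\rho\in(0,1]$ and $\eta>0$. Consider the learners for which the unit vector $\mathbf v$ spanning $f(\X)$ always satisfies $\|\mathbf v^\top\X\|^2\ge\rho\sigma_1^2$. As $m\to\infty$, the infimum of $R_f(\eta)$ over these learners tends to $\arccos\max\{1-2\rho,0\}$.
\end{corollary}
\begin{proof}
Let $\alpha=\arccos\sqrt\rho$, so that $\cos(\pi-2\alpha)=1-2\rho$. The shrinkage learner meets the variance requirement, which gives the upper bound. The proof of Theorem~\ref{thm:main} uses accuracy only at the matrices~\eqref{eq:T}, which for $k=1$ are multiples of projections onto planes. At such a matrix, the variance requirement says that $f(\X)$ is within $\alpha$ of a line in the plane, and this is exactly $(\alpha,\tau)$-accuracy.
\end{proof}

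\section{Conclusion}\label{sec:con}
We have determined the optimal worst-case robustness of deterministic subspace learning in two settings. If accuracy is required only on gapped data, the optimal angle at vanishing budget is $\min\{\pi/3,\pi-2\alpha\}$. If it is required on all data, the optimal angle in high dimension is $\min\{\pi/2,\pi-2\alpha\}$ at every budget. The lower bounds also apply to a randomized learner whose seed is known to the adversary, for each seed that meets the accuracy requirement. They do not cover secret randomness. The rate of convergence in Theorem~\ref{thm:main} and the explained variance trade-off for $k\ge2$ remain open.

\appendices
\section{Proofs of Lemma~\ref{lem:or} and Theorem~\ref{thm:weak}}\label{app:weak}
\emph{Proof of Lemma~\ref{lem:or}.} Fix a positively oriented orthonormal basis $\mathbf A$ of $\F$. We claim that
\begin{equation}\label{eq:minmax}
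\vartheta(\F,\F')=\min_{\mathbf B}\max_{\|\mathbf v\|=1}\angle(\mathbf A\mathbf v,\mathbf B\mathbf v),
\end{equation}
where $\mathbf B$ ranges over the positively oriented orthonormal bases of $\F'$. The right side does not depend on $\mathbf A$, because both bases can be multiplied by the same element of $SO(k)$.

Let $\mathbf M=\mathbf A^\top\mathbf B$, whose smallest singular value is $\cos\theta$. The corresponding right singular vector has $\mathbf v^\top\mathbf M\mathbf v\le\cos\theta$. If $\det\mathbf M<0$, then $\mathbf M$ has a negative eigenvalue. Its modulus is at least $\cos\theta$, so its unit eigenvector has $\mathbf v^\top\mathbf M\mathbf v\le-\cos\theta$. Thus the right side of~\eqref{eq:minmax} is at least $\vartheta$. Equality is attained by bases of principal vectors, with the sign of each last vector chosen to give the right orientation. For these bases, $\mathbf M=\diag(\cos\theta_1,\dots,\cos\theta_{k-1},\pm\cos\theta_k)$.

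The triangle inequality now follows from~\eqref{eq:minmax} and the triangle inequality for angles. The last assertion holds because $\vartheta$ equals $\theta$ or $\pi-\theta$, and the hypothesis excludes the second value.

\emph{Proof of the lower bound in Theorem~\ref{thm:weak}.} Suppose that $\beta=R_f(\eta)<\min\{\pi/3,\pi-2\alpha\}$. For $(p,q)$ in the unit disc, let
\[
\X(p,q)=\diag\left(\mathbf I_{k-1},\ \frac14\begin{bmatrix}1+p&q\\q&1-p\end{bmatrix},\ \mathbf 0\right).
\]
At the boundary point $(\cos2t,\sin2t)$, the gap is $1/2\ge\tau$ and the PCA subspace is $\G_t=\G(\mathbf e_k\cos t+\mathbf e_{k+1}\sin t)$.

Triangulate the disc with boundary vertices $t_j=\pi j/L$, $0\le j<L$. Take the triangulation so fine that $2\alpha+\pi/L<\pi-\beta$ and that the matrices at adjacent vertices differ by at most $\eta$. Orient the output at each vertex arbitrarily. Label each edge by the sign of $\langle\F,\F'\rangle$ for the outputs at its ends. This number is nonzero since $\theta(\F,\F')\le\beta$. The product of the labels around a closed path does not depend on the orientations.

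Consider a triangle with outputs $\F,\F',\F''$. Orient them so that $\vartheta(\F,\F')\le\beta$ and $\vartheta(\F,\F'')\le\beta$. Then $\vartheta(\F',\F'')\le2\beta<\pi-\beta$, so all three labels are positive by Lemma~\ref{lem:or}. Hence the product around each triangle is $+1$. Each interior edge lies in two triangles, so the product around the boundary is $+1$.

Now orient the output $\F_j$ at $t_j$ so that $\vartheta(\F_j,\G_{t_j})\le\alpha$, for $0\le j\le L$. Then $\vartheta(\F_j,\F_{j+1})\le2\alpha+\pi/L<\pi-\beta$, so $\langle\F_j,\F_{j+1}\rangle>0$. But $\G_\pi=-\G_0$ implies $\F_L=-\F_0$. The product around the boundary is therefore $-1$, a contradiction.

\section{Proof of Lemma~\ref{lem:ivt}}\label{app:ivt}
We use the Borsuk--Ulam theorem for the circle group in the following form.

\smallskip
\noindent(BU) \emph{Let $\Phi_1,\dots,\Phi_N:S^{2N+1}\to\mathbb C$ be continuous. Suppose that $\Phi_l(\omega\z)=\omega^{n_l}\Phi_l(\z)$ for all $|\omega|=1$, where the $n_l$ are nonzero integers. Then the $\Phi_l$ have a common zero.}
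\smallskip

Otherwise, normalizing $(\Phi_l)$ would give a map $S^{2N+1}\to S^{2N-1}$ that is equivariant for free actions of $\mathbb Z/p$, for any prime $p$ dividing no $n_l$. Dold's theorem~\cite{dold} excludes this.

Suppose that the lemma fails for some $c,\gamma$. Then for every $N$ there are $\epsilon,\mathcal S,a,b$ satisfying (i) and (ii). We construct a limiting probability measure and show both that it has no atom and that it has one.

\emph{Step 1: weights and phases.} Let $r=\min\{\epsilon,\gamma\}/4$. Choose a finite set $\mathcal S_0=-\mathcal S_0\subseteq\mathcal S$ such that every point of $\mathcal S$ is at distance less than $r$ from $\mathcal S_0$. For $\z\in S^{2N+1}$, define a probability vector on $\mathcal S_0$ by
\[
w_\x(\z)\ \propto\ \max\Big\{r-\min_{|\zeta|=1}\|\x-\zeta\z\|,\ 0\Big\}.
\]
The normalizing sum is positive because $\mathcal S$ meets the circle of $\z$, so the weights are continuous in $\z$. Where $w_\x(\z)>0$, the minimizing phase $\zeta_\x(\z)$ is unique and continuous. For $|\omega|=1$ we have
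\begin{align*}
w_{-\x}(\z)&=w_\x(\z),&\zeta_{-\x}(\z)&=-\zeta_\x(\z),\\
w_\x(\omega\z)&=w_\x(\z),&\zeta_\x(\omega\z)&=\bar\omega\,\zeta_\x(\z).
\end{align*}
Any two points of positive weight at $\z$ form a $2r$-pair, and hence an $\epsilon$-pair.

\emph{Step 2: a statistic bounded away from zero.} Let $J=\lceil32/\gamma^2\rceil$ and $\mathcal P_\x=\{\y\in\mathcal S_0:\langle a(\y),b(\x)\rangle>0\}$. Define $h_\z(\x)\in\mathbb C^J$ by
\[
h_\z(\x)_j=\sum_{\y\in\mathcal P_\x}w_\y(\z)\,\zeta_\y(\z)^j,\qquad1\le j\le J,
\]
where terms of zero weight are omitted. This is continuous in $\z$. We claim that
\begin{equation}\label{eq:away}
\|h_\z(\x)\|_1\ge1/8\quad\text{whenever }w_\x(\z)>0.
\end{equation}

By (i) and the oddness of $a$, the set $\mathcal P_\x$ has weight exactly $1/2$. Every $\y\in\mathcal P_\x$ of positive weight satisfies $|\zeta_\x+\zeta_\y|>\gamma/2$. Otherwise $\|\x+\y\|\le2r+\gamma/2\le\gamma$, and (ii) applied to $(\x,-\y)$ would give $\langle a(\y),b(\x)\rangle<0$.

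For $|\xi|=1$, the Fej\'er kernel satisfies
\[
K(\xi)=\sum_{|j|\le J}\Big(1-\frac{|j|}{J+1}\Big)\xi^j\le\frac4{(J+1)|1-\xi|^2}.
\]
Hence $K(-\zeta_\y\bar\zeta_\x)\le1/2$ for these $\y$. Expanding the kernel gives
\[
\frac12-2\|h_\z(\x)\|_1\le\sum_{\y\in\mathcal P_\x}w_\y K(-\zeta_\y\bar\zeta_\x)\le\frac14,
\]
which proves~\eqref{eq:away}.

\emph{Step 3: a limit without atoms.} Let $\Lambda_\z$ be the law of $h_\z(\x)$ when $\x$ is drawn from $w(\z)$. It is supported on the compact set
\[
\mathcal H=\{h\in\mathbb C^J:\|h\|_\infty\le1,\ \|h\|_1\ge1/8\},
\]
which does not depend on $N$. Let the circle act on $\mathcal H$ by $(\omega\cdot h)_j=\omega^jh_j$. Then $h_{\omega\z}(\x)=\bar\omega\cdot h_\z(\x)$.

The action multiplies each monomial in the $h_j$ and $\bar h_j$ by an integer power of $\omega$. List the monomials for which this power is nonzero as $p_1,p_2,\dots$. The functions $\Phi_l(\z)=\int p_l\,d\Lambda_\z$, $l\le N$, satisfy the hypotheses of (BU), so they vanish at some $\z_N$.

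Pass to a subsequence along which $\Lambda_{\z_N}$ converges weakly to a measure $\Lambda$. Every $p_l$ has integral zero under $\Lambda$. Thus $\Lambda$ has the same moments as each of its rotations, and so it is invariant. Every orbit in $\mathcal H$ is infinite, so $\Lambda$ has no atom. Equivalently,
\begin{equation}\label{eq:noatom}
(\Lambda\otimes\Lambda)\{h=h'\}=0.
\end{equation}

\emph{Step 4: the margin forces an atom.} Draw $\x,\x',\y$ independently from $w(\z_N)$, and write $h=h_{\z_N}$. The matrix $\mathsf E[b(\x)b(\x)^\top]$ has trace one. Let $\lambda_{N,1}\ge\lambda_{N,2}\ge\cdots$ be its eigenvalues, padded with zeros. Along a further subsequence, $\lambda_{N,i}\to\lambda_i$ for every $i$, and $\sum_i\lambda_i\le1$. Fix $q$ with $\sum_{i>q}\lambda_i<c^2/18$. Partition the unit ball of $\mathbb R^q$ into $M$ cells of diameter at most $c/3$.

Let $Q>q$. Split $b=b_1+b_2+b_3$ along the eigenvectors with indices $i\le q$, $q<i\le Q$ and $i>Q$. For all large $N$ we have $\mathsf E\|b_2(\x)\|^2\le c^2/18$. By Markov's inequality, $\|b_2(\x)\|\le c/3$ with probability at least $1/2$.

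Let $\mathcal E$ be the event that $\|b_2(\x)\|\le c/3$, that $\|b_2(\x')\|\le c/3$, and that $b_1(\x)$ and $b_1(\x')$ lie in the same cell. By the Cauchy--Schwarz inequality, $\mathsf P(\mathcal E)\ge1/(4M)$. On $\mathcal E$, the values of $b_1+b_2$ at $\x$ and $\x'$ differ by at most $c$.

If $\y$ lies in exactly one of $\mathcal P_\x$ and $\mathcal P_{\x'}$, then (i) gives $|\langle a(\y),b(\x)-b(\x')\rangle|\ge2c$. On $\mathcal E$ this requires
\begin{equation}\label{eq:tail}
|\langle a(\y),b_3(\x)-b_3(\x')\rangle|\ge c.
\end{equation}
By independence, $\mathsf E\langle a(\y),b_3(\x)\rangle^2\le\lambda_{N,Q+1}\le1/Q$. Hence~\eqref{eq:tail} has probability at most $4/(c^2Q)$. Each coordinate of $h(\x)-h(\x')$ is bounded by the weight of the symmetric difference of $\mathcal P_\x$ and $\mathcal P_{\x'}$. Therefore
\[
\mathsf E\big[\mathbf 1_{\mathcal E}\,\|h(\x)-h(\x')\|_1\big]\le\frac{4J}{c^2Q}.
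\]
For every $s>0$ it follows that
\[
\mathsf P\big(\|h(\x)-h(\x')\|_1\le s\big)\ge\frac1{4M}-\frac{4J}{c^2Qs}.
\]
The set $\{\|h-h'\|_1\le s\}$ is closed, so the same lower bound holds under the weak limit $\Lambda\otimes\Lambda$. The number $M$ does not depend on $Q$ or $s$. Letting $Q\to\infty$ and then $s\to0$ gives $(\Lambda\otimes\Lambda)\{h=h'\}\ge1/(4M)$, which contradicts~\eqref{eq:noatom}.

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:rate}}\label{app:main}
Suppose that $m\ge k+2N+1$. Identify $\mathbb C^{N+1}$ with the real coordinates $k,\dots,k+2N+1$. For $\x\in S^{2N+1}$, the real vectors $\x$ and $\mathrm i\x$ are orthonormal, and the circle of $\x$ is the unit circle of their plane. Define the $d\times n$ matrix
\begin{equation}\label{eq:T}
\mathbf T(\x)=\diag\Big(\mathbf I_{k-1},\ \tfrac12\big(\x\x^\top+(\mathrm i\x)(\mathrm i\x)^\top\big),\ \mathbf 0\Big).
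\end{equation}
It depends only on the circle of $\x$, and $\|\mathbf T(\x)-\mathbf T(\y)\|_{\rm F}\le2\epsilon$ for every $\epsilon$-pair. Since $\tau\le1/2$, its $\tau$-principal subspaces are exactly the $\G(\zeta\x)$ with $|\zeta|=1$. For an $(\alpha,\tau)$-accurate learner $f$, the set
\[
\mathcal S=\{\x:\theta\big(f(\mathbf T(\x)),\G(\x)\big)\le\alpha\}
\]
therefore meets the circle of every point, and $\mathcal S=-\mathcal S$. For $\x\in\mathcal S$, let $\F(\x)$ be $f(\mathbf T(\x))$ with the unique orientation for which $\vartheta(\F(\x),\G(\x))\le\alpha$. Then $\F(-\x)=-\F(\x)$.

\emph{Proof of Theorem~\ref{thm:main}.} We may assume that $\delta<\pi/2$. Take $N$ from Lemma~\ref{lem:ivt} with $c=\sin^k\delta$ and $\gamma=\delta/4$, and let $m_0=k+2N+1$. Suppose that $R_f(\eta)<\beta=\min\{\pi/2,\pi-2\alpha\}-\delta$.

Let $\epsilon=\eta/2$, and let $a(\x)=b(\x)$ be the Pl\"ucker vector of $\F(\x)$. Every $\epsilon$-pair in $\mathcal S$ has $\theta(\F(\x),\F(\y))\le\beta\le\pi/2-\delta$, so (i) holds by~\eqref{eq:det}. If also $\|\x-\y\|\le\gamma$, then~\eqref{eq:G} gives
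\[
\vartheta\big(\F(\x),\F(\y)\big)\le2\alpha+\pi\gamma/2<2\alpha+\delta\le\pi-\beta.
\]
Thus (ii) holds by Lemma~\ref{lem:or}. This contradicts Lemma~\ref{lem:ivt}.

\emph{Proof of Proposition~\ref{prop:rate}.} We may assume that $N\ge1$. We use the following result of Adams, Bush and Frick~\cite{abf}. If a finitely supported probability measure on the unit circle has vanishing Fourier coefficients of orders $1,3,\dots,2N-1$, then two points of its support are at arc distance at least $2\pi N/(2N+1)$.

Construct weights and phases for $\mathcal S$ as in Step 1 of Appendix~\ref{app:ivt}, with any $0<r\le\min\{\eta,1\}/4$. By (BU), the $N$ functions $\sum_\x w_\x(\z)\zeta_\x(\z)^{4l-2}$, $1\le l\le N$, vanish at some $\z$. Apply the quoted result to the law of $\zeta_\x^2$. It gives $\x,\y$ of positive weight such that the real lines through $\zeta_\x\z$ and $\zeta_\y\z$ form an angle of at least $N\pi/(2N+1)$. By~\eqref{eq:G},
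\[
\theta\big(\F(\x),\F(\y)\big)\ge\frac{N\pi}{2N+1}-\pi r-2\alpha.
\]
Since $\|\mathbf T(\x)-\mathbf T(\y)\|_{\rm F}\le4r\le\eta$, the claim follows as $r\to0$.

\section{Proof of Theorem~\ref{thm:span}}\label{app:span}
The proof places the data in the directions where the average output has little weight, and then takes a fixed point. We regard $m\times m$ matrices as $d\times n$ matrices by padding with zeros.

Let $\mathcal K$ be the compact convex set of symmetric $m\times m$ matrices $\mathbf\Pi$ with $0\preceq\mathbf\Pi\preceq\mathbf I$ and $\tr\mathbf\Pi=k$. Put $t=2k/(m-k+1)$, and let $\X(\mathbf\Pi)$ be the positive part of $\mathbf I-\mathbf\Pi/t$. It is continuous in $\mathbf\Pi$ and has spectral norm at most one. The $k$ smallest eigenvalues of $\mathbf\Pi$ are at most $t/2$, so $\sigma_k(\X(\mathbf\Pi))\ge1/2$.

Let $\mathbf P(\mathbf\Pi)$ be the projection onto $f(\X(\mathbf\Pi))$. Let $\mathbf K(\mathbf\Pi)$ be the spectral projection of $\mathbf\Pi$ for the interval $[t,\infty)$, whose range is the kernel of $\X(\mathbf\Pi)$ in $\mathbb R^m$. By hypothesis, $\mathbf P(\mathbf\Pi)\in\mathcal K$ and $\tr(\mathbf P(\mathbf\Pi)\mathbf K(\mathbf\Pi))=0$.

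For each $\mathbf\Pi$, consider the set of $\mathbf\Pi'\in\mathcal K$ with
\[
\|\X(\mathbf\Pi')-\X(\mathbf\Pi)\|_{\rm F}<\eta/2,\qquad\tr\big(\mathbf P(\mathbf\Pi)\mathbf K(\mathbf\Pi')\big)<t.
\]
This set contains $\mathbf\Pi$. The indicator of $[t,\infty)$ is a decreasing limit of continuous functions, so the trace is upper semicontinuous in $\mathbf\Pi'$ and the set is open. Choose a finite subcover, indexed by points $\mathbf\Pi_l$, and a subordinate partition of unity $(w_l)$. Write $\mathbf P_l=\mathbf P(\mathbf\Pi_l)$. By Brouwer's theorem, there is $\mathbf\Pi^*\in\mathcal K$ with
\[
\mathbf\Pi^*=\sum_lw_l(\mathbf\Pi^*)\mathbf P_l.
\]
Each term of positive weight has $\tr(\mathbf P_l\mathbf K(\mathbf\Pi^*))<t$, so $\tr(\mathbf\Pi^*\mathbf K(\mathbf\Pi^*))<t$. This trace is the sum of the eigenvalues of $\mathbf\Pi^*$ that are at least $t$, so there are no such eigenvalues.

Fix $j$ of positive weight. Then $\tr(\mathbf P_j\mathbf\Pi^*)\le tk$, so $\tr(\mathbf P_j\mathbf P_l)\le tk$ for some $l$ of positive weight. This trace equals $\sum_i\cos^2\theta_i$ for the outputs at $\X(\mathbf\Pi_j)$ and $\X(\mathbf\Pi_l)$. Both matrices are within $\eta/2$ of $\X(\mathbf\Pi^*)$, which proves the theorem.

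\section{Proof of Theorem~\ref{thm:typ}}\label{app:typ}
Let $\beta=\min\{\phi,\pi-2\alpha\}-\delta$. We may assume that $\beta>0$. Take $c=\sin^k\delta$, $\gamma=\delta/4$ and $N$ as in the proof of Theorem~\ref{thm:main}. Fix $r>0$ with $20r\le\delta$ and $8r\le\tau\sin(\delta/8)$.

Let $\mathcal A$ be the set of matrices that have the prescribed singular values and satisfy $V_f(\cdot,\eta)<\beta$. We may assume that it is nonempty. Let $D(\cdot)$ be the Frobenius distance to $\mathcal A$.

Condition on $\det\mathbf U$ and $\det\mathbf V$. Since $\sigma_1\le1$, the quantity $D(\X)$ is a $\sqrt2$-Lipschitz function of $(\mathbf U,\mathbf V)$. Concentration on products of special orthogonal groups~\cite[Ch.~5]{meckes} gives
\begin{equation}\label{eq:conc}
\mathsf P\big(|D(\X)-\mathsf ED(\X)|\ge r\big)\le2e^{-c_0mr^2}
\end{equation}
for an absolute constant $c_0>0$. If $\mathsf ED(\X)\ge r$, then~\eqref{eq:conc} bounds the probability of the closure of $\mathcal A$, as required. We assume that $\mathsf ED(\X)<r$ and derive a contradiction for large $m$.

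\emph{Step 1: a sphere of matrices near $\mathcal A$.} Among $\sigma_{k+2},\dots,\sigma_m$, form $\lfloor(m-k-1)/(2N)\rfloor$ disjoint groups of $2N$ consecutive values. The widths of their ranges sum to at most one. For large $m$, some group therefore has width at most $r/\sqrt{2N}$. Let $s$ be a value in this group. For $\x\in S^{2N+1}$, let $\mathbf A(\x)$ be the block diagonal $d\times n$ matrix consisting of $\sigma_1,\dots,\sigma_{k-1}$, the block
\[
s\mathbf I_{2N+2}+(\sigma_k-s)\x\x^\top+(\sigma_{k+1}-s)(\mathrm i\x)(\mathrm i\x)^\top,
\]
and the remaining singular values outside the group. The map $\mathbf A$ is even and $4$-Lipschitz. The matrix $\mathbf A(\x)$ has gap $g$ and PCA subspace $\G(\x)$.

Restoring the original values in the group shows that $\mathbf A(\x)$ is within $r$ of $\mathbf O_1\mathbf\Sigma\mathbf O_2^\top$ for some special orthogonal $\mathbf O_1,\mathbf O_2$. By Haar invariance and~\eqref{eq:conc}, for each fixed $\x$ we have $D(\mathbf U\mathbf A(\x)\mathbf V^\top)\le3r$ except with probability $2e^{-c_0mr^2}$. Take a union bound over an $r$-net of $S^{2N+1}$, whose size does not depend on $m$. For large $m$, we obtain fixed $\mathbf U,\mathbf V$ with $D(\mathbf U\mathbf A(\x)\mathbf V^\top)\le7r$ for all $\x$.

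Choose $\X(\x)\in\mathcal A$ within $8r$ of $\mathbf U\mathbf A(\x)\mathbf V^\top$, with $\X(-\x)=\X(\x)$. By weak accuracy and~\eqref{eq:wedin}, the subspace $\F(\x)=f(\X(\x))$ has a unique orientation such that
\begin{equation}\label{eq:near}
\vartheta\big(\F(\x),\mathbf U\G(\x)\big)\le\alpha+\delta/8<\pi/2.
\end{equation}
Thus $\F(-\x)=-\F(\x)$. We will also use
\begin{equation}\label{eq:slack}
2(\alpha+\delta/8)+\pi\gamma/2<2\alpha+\delta\le\pi-\beta.
\end{equation}

\emph{Step 2: case (a).} Fix $\x_0$ and let $\x_j=e^{\mathrm i\pi j/(LT)}\x_0$, where the integer $T$ is so large that $\|\x_j-\x_{j+1}\|\le r\le\gamma$. Write $\F_j=\F(\x_j)$. Consecutive matrices $\X(\x_j)$ differ by at most $20r\le\eta$. By~\eqref{eq:near}, \eqref{eq:slack} and Lemma~\ref{lem:or}, we get $\vartheta(\F_j,\F_{j+1})\le\beta$.

Next, $\|\mathbf A(\x)-\mathbf A(e^{\mathrm it}\x)\|_{\rm F}=\sqrt2\,g|\sin t|$. For $l\le T$, the matrices $\X(\x_j)$ and $\X(\x_{j+l})$ therefore differ by at most $\sqrt2\,g\sin(\pi/L)+16r\le2\eta$. Their midpoint can be reached from both, so $\theta(\F_j,\F_{j+l})\le2\beta$.

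Since $\beta<\pi/6$, we have $3\beta<\pi-2\beta$. Induction on $l$, using Lemma~\ref{lem:or}, now gives $\vartheta(\F_j,\F_{j+l})\le2\beta$ for all $l\le T$. Summing over $L$ blocks of length $T$ yields
\[
\pi=\vartheta(\F_0,\F_{LT})\le2L\beta<\pi,
\]
a contradiction.

\emph{Step 3: case (b).} Let $\bar\sigma=(\sigma_k+\sigma_{k+1})/2$. Define $\mathbf A'(\x)$ in the same way as $\mathbf A(\x)$, with $\sigma_k,\sigma_{k+1}$ replaced by $\bar\sigma+\tau/2,\ \bar\sigma-\tau/2$. This map is even and $4$-Lipschitz, and $\mathbf A'(\x)$ has gap $\tau$ and PCA subspace $\G(\x)$.

Replacing both values by $\bar\sigma$ gives a matrix that depends only on the circle of $\x$. It is at distance $g/\sqrt2$ from $\mathbf A(\x)$ and at distance $\tau/\sqrt2$ from every $\mathbf A'(\zeta\x)$. Put $\mathbf Y(\y)=\mathbf U\mathbf A'(\y)\mathbf V^\top$. For every $r$-pair,
\[
\|\mathbf Y(\y)-\X(\x)\|_{\rm F}\le(g+\tau)/\sqrt2+12r\le\eta.
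\]
Since $\X(\x)\in\mathcal A$, it follows that $\theta(f(\mathbf Y(\y)),\F(\x))\le\beta$.

Orient $f(\mathbf Y(\y))$ so that its oriented distance to $\mathbf U\G(\y)$ is at most $\alpha$, and let $a(\y)$ be its Pl\"ucker vector. This map is odd. Let $b(\x)$ be the Pl\"ucker vector of $\F(\x)$. With $\mathcal S=S^{2N+1}$ and $\epsilon=r$, condition (i) of Lemma~\ref{lem:ivt} holds by~\eqref{eq:det}. Condition (ii) holds by~\eqref{eq:G}, \eqref{eq:near}, \eqref{eq:slack} and Lemma~\ref{lem:or}. This contradicts Lemma~\ref{lem:ivt} and proves the theorem.

\end{document}
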